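# A Short Proof of the Balas–Ng Lifting Theorem for the Set Covering Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Ng showed that a minimal valid inequality $\alpha x\ge 2$ for the set covering polytope, with coefficients in $\{0,1,2\}$ and at least three of them equal to 1, is a sequential lifting of an inequality in three variables, once suitable rows of the constraint matrix are deleted. The lifting coefficients have a closed form. We give a short, self-contained proof. It chooses the rows by counting the zeros in each column, and reads the starting triplet and the lifting order off a single row. It needs neither Chvátal's rounding procedure nor circulant submatrices.

## 1. Introduction

Let $A=(a_{ij})$ be an $m\times n$ 0-1 matrix with row set $M$ and column set $N$. The set covering polytope of $A$ and its linear relaxation are

$$P_I(A):=\operatorname{conv}\{x\in\{0,1\}^n\mid Ax\ge 1\},\qquad P(A):=\{x\in[0,1]^n\mid Ax\ge 1\}.$$

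We consider inequalities $\alpha x\ge2$ with $\alpha\in\{0,1,2\}^N$. Balas and Ng [1] determined when such an inequality is valid, minimal, or facet defining for $P_I(A)$. Their characterization was extended to coefficients up to 3 in [7], and the wider class of bounded pitch inequalities is treated in [3]. Sequential lifting goes back to [4, 6]; for lifting in the set covering polytope see [5, 8].

In [2], Balas and Ng gave a closed form rule for lifting an inequality with three unit coefficients [2, Theorem 3.1]. Their main theorem [2, Theorem 4.5] is that this rule, applied to row submatrices of $A$, generates the minimal inequalities of the class. Their proof, the only one we know, first represents the inequality as a Chvátal cut. It then takes a minimal set of rows giving the same cut, and finds in these rows a full circulant submatrix by a theorem of [1]. The circulant is used to show that a graph on the columns is connected, and connectivity yields a lifting order. The rule itself is justified by complementing variables and analyzing a sequence of integer programs.

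The idea of deleting rows to make this graph connected is theirs, as is the use of columns with a single zero [2, Lemma 4.4]. Our contribution is the observation that *one* such column suffices, and that it can be produced by counting. Among the columns with coefficient 1, take one with the fewest zeros in the relevant rows, and delete the rows of all these zeros but one. The row that is spared then dictates the lifting order.

Section 2 gives a test for minimality, Section 3 derives the lifting rule, and Section 4 proves the main theorem. No outside result is used.

Two statements in the report version of [2], whose numbering we follow, need qualification.

- The main theorem tacitly assumes that at least three coefficients equal 1. This is necessary, since lifting keeps the three initial coefficients. The remaining minimal inequalities are sums of two rows (Proposition 4.2).
- The assertion in [2, Theorem 3.1] that facets lift to facets is false without a hypothesis on dimensions (Example 3.1). We prove it with such a hypothesis. It plays no part in the main theorem.

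## 2. Minimal Inequalities and 2-Covers

We write $A_S^H$ for the submatrix with rows $S$ and columns $H$, omitting an index when it is $M$ or $N$. For $J\subseteq N$, let

$$M(J):=\{i\in M\mid a_{ij}=0\ \text{ for all } j\in J\}.$$

A set $C\subseteq N$ is a *cover* if $M(C)=\emptyset$. Given $\alpha\in\{0,1,2\}^N$, the *weight* of $C$ is $\sum_{j\in C}\alpha_j$, and a cover of weight 2 is *tight*.

A valid inequality $\alpha x\ge2$ is *minimal* if no inequality $\gamma x\ge 2$ with $\gamma\le\alpha$, $\gamma\ne\alpha$, is valid. This holds if and only if *every column lies in a tight cover*. Indeed, a tight cover containing $j$ forbids any decrease of $\alpha_j$, and if there is none, $\alpha_j$ can be decreased by 1.

Put $J_t:=\{j\in N\mid\alpha_j=t\}$ for $t=0,1,2$, and define the *zero set* of column $j$ by

$$Z_j:=\{i\in M(J_0)\mid a_{ij}=0\}.$$

Two columns $j,k\in J_1$ are *partners* if $Z_j\cap Z_k=\emptyset$. Such a pair is called a 2-cover in [1, 2]. The following test comes from [1]; we include its proof.

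**Lemma 2.1.** *Let $\alpha\in\{0,1,2\}^N$ with $J_1\neq\emptyset$. Then $\alpha x\ge2$ is a minimal valid inequality for $P_I(A)$ if and only if*

(a) *$Z_j\ne\emptyset$ for all $j\in J_1$;*

(b) *$Z_j=\emptyset$ for all $j\in J_2$;*

(c) *every $j\in J_1$ has a partner.*

*Proof.* Adding $J_0$ to a cover does not change its weight, so we need only consider sets containing $J_0$. For $C\neq\emptyset$, the set $J_0\cup C$ is a cover exactly when $\bigcap_{j\in C}Z_j=\emptyset$.

Every set of weight less than 2 lies in some $J_0\cup\{j\}$ with $j\in J_1$. Hence validity is equivalent to (a).

The sets of weight 2 containing $J_0$ are $J_0\cup\{j\}$ with $j\in J_2$, and $J_0\cup\{j,k\}$ with distinct $j,k\in J_1$. Hence (b) and (c) say that every column of $J_2\cup J_1$ lies in a tight cover. As $J_1\ne\emptyset$, the columns of $J_0$ then do too. ∥

## 3. Sequential Lifting in Closed Form

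Let $N_1,N_2,N_3$ partition $N$, with $|N_1|=3$. We start from the inequality

$$\sum_{j\in N_1}x_j\ge2 \tag{3.1}$$

in the variables indexed by $N_1\cup N_2$. Thus we set $\beta_j=1$ on $N_1$ and $\beta_j=0$ on $N_2$.

The *lifting procedure* of [2] treats the columns of $N_3$ in a given order. When column $k$ is reached, let $H$ be the set of columns that already have a coefficient, and let $H_t:=\{j\in H\mid\beta_j=t\}$. Consider the conditions

(c1) $a_{ik}=1$ for all $i\in M(H_0)$;

(c2) there is $j\in H_1$ such that $a_{ij}+a_{ik}\ge1$ for all $i\in M(H_0)$.

Set $\beta_k=2$ if (c1) holds, $\beta_k=1$ if (c2) holds and (c1) fails, and $\beta_k=0$ otherwise.

**Theorem 3.1.** *Let (3.1) be a minimal valid inequality for $Q:=P_I(A^{N_1\cup N_2})$. For every ordering of $N_3$, the following hold.*

(i) *$\beta x\ge2$ is a minimal valid inequality for $P_I(A)$.*

(ii) *If (3.1) cuts off a vertex of $P(A^{N_1\cup N_2})$, then $\beta x\ge2$ cuts off a vertex of $P(A)$.*

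(iii) *Suppose $\dim P_I(A)\le\dim Q+|N_3|$, as is the case when $Q$ is full dimensional. If (3.1) defines a facet of $Q$, then $\beta x\ge2$ defines a facet of $P_I(A)$.*

*Proof.* (i) This is the usual lifting argument [4, 6]. Assume that the inequality built on $H$ is minimal and valid for $P_I(A^H)$, and let $k$ be the next column. Let $\mu$ be the least weight of a set $C\subseteq H$ such that $C\cup\{k\}$ is a cover.

Since $H$ contains a tight cover, $\mu\le2$. We have $\mu=0$ exactly when $H_0\cup\{k\}$ is a cover, which is (c1). We have $\mu\le1$ exactly when $H_0\cup\{j,k\}$ is a cover for some $j\in H_1$, which is (c2). Therefore $\beta_k=2-\mu$.

It follows that the covers in $H\cup\{k\}$ containing $k$ have weight at least 2, and that one of them is tight. The covers in $H$ keep their weights. So the extended inequality is valid and minimal, and (i) follows by induction.

(ii) The polytope $P(A^{N_1\cup N_2})\times\{0\}$ is a face of $P(A)$, and on it the two inequalities agree.

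(iii) Each step keeps the old tight covers, which have $x_k=0$, and adds one with $x_k=1$. The face defined by $\beta x\ge2$ therefore has dimension at least $\dim Q-1+|N_3|\ge\dim P_I(A)-1$. It is a proper face, because $N$ is a cover of weight at least 3. ∥

The hypothesis on dimensions in (iii) cannot be dropped.

**Example 3.1.** Take $N_1=\{1,2,3\}$, $N_2=\{4\}$ and

$$A=\begin{pmatrix}0&1&1&0&1\\1&0&1&0&1\\1&1&0&0&1\\1&0&0&1&0\\0&0&0&1&1\end{pmatrix}.$$

Here $Q$ is a tetrahedron in the hyperplane $x_4=1$, and (3.1) is minimal and defines a facet of it. Lifting gives $x_1+x_2+x_3+2x_5\ge2$. A cover avoiding column 4 contains columns 1 and 5, so it is not tight. Thus the lifted face lies in the additional hyperplane $x_4=1$. But $P_I(A)$ is full dimensional, since every row has at least two 1's, so this face is not a facet. ∥

## 4. All the Minimal Inequalities with Three or More Unit Coefficients

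We come to the main theorem, which is [2, Theorem 4.5]. The assumption $|M|\ge4$ made there is not needed.

**Theorem 4.1.** *Let $\alpha x\ge2$ be a minimal valid inequality for $P_I(A)$, with $\alpha\in\{0,1,2\}^N$ and $|J_1|\ge3$. Then there are a triplet $N_1\subseteq J_1$ and a set $T\subseteq M(J_0)$ with the following properties, where $N_2:=J_0$ and $S:=T\cup(M\setminus M(J_0))$.*

(i) *(3.1) is a minimal valid inequality for $P_I(A_S^{N_1\cup N_2})$.*

(ii) *For a suitable ordering of $N_3$, the lifting procedure applied to $A_S$ yields $\alpha x\ge2$.*

*Proof.* Conditions (a)–(c) of Lemma 2.1 hold. Choose $u\in J_1$ with $|Z_u|$ smallest, choose $r\in Z_u$, and delete the rows of $Z_u\setminus\{r\}$. That is, put

$$T:=(M(J_0)\setminus Z_u)\cup\{r\}.$$

The zero sets in $A_S$ are $Z'_j=Z_j\cap T$. In particular, $Z'_u=\{r\}$. Only $|Z_u|-1$ rows were deleted, too few to exhaust any $Z_j$ with $j\in J_1$. Together with (b), this gives

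$$Z'_j\ne\emptyset\ \text{ for } j\in J_1,\qquad Z'_j=\emptyset\ \text{ for } j\in J_2. \tag{4.1}$$

List the columns outside $J_0$ as follows: first $u$, then the columns of $J_1$ with a 1 in row $r$, then the rest of $J_1$, and finally $J_2$. We claim that

$$\text{in } A_S,\ \text{every } j\in J_1\setminus\{u\} \text{ has a partner that precedes it.} \tag{4.2}$$

If $a_{rj}=1$, then $u$ is such a partner, since $Z'_u=\{r\}$. If $a_{rj}=0$, take a partner of $j$ in $A$. It has a 1 in row $r$, so it precedes $j$, and it remains a partner when rows are deleted. This proves (4.2).

Let $N_1$ consist of the first three columns of the list. By (4.2), each of them has a partner in $N_1$; for $u$ this is the second column. By (4.1), their zero sets are nonempty. Lemma 2.1, applied to $A_S^{N_1\cup J_0}$, gives (i).

Now lift the remaining columns in the listed order. Suppose that $\beta$ agrees with $\alpha$ on the columns treated before $k$. Then $H_0=J_0$, so (c1) and (c2) are tested on the rows of $T$. If $k\in J_2$, then (c1) holds by (4.1). If $k\in J_1$, then (c1) fails by (4.1) and (c2) holds by (4.2). In both cases $\beta_k=\alpha_k$, and (ii) follows by induction. ∥

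Given $\alpha$, the set $S$, the triplet and the ordering are all found in $O(mn)$ time.

**Example 4.1.** Consider $x_1+x_2+x_3+x_4\ge2$ and

$$A=\begin{pmatrix}0&1&0&1\\0&1&1&0\\1&0&0&1\\1&0&1&0\end{pmatrix}.$$

The zero sets of columns $1,\dots,4$ are $\{1,2\}$, $\{3,4\}$, $\{1,3\}$, $\{2,4\}$. The only pairs of partners are columns 1, 2 and columns 3, 4. So the inequality is minimal, but with all rows present no triplet gives a minimal starting inequality.

Take $u=1$ and $r=1$, and delete row 2. The list is $1,2,4,3$, and we start from $x_1+x_2+x_4\ge2$. Column 3 fails (c1) and satisfies (c2) with $j=4$, so it receives the coefficient 1. ∥

The minimal inequalities outside the scope of Theorem 4.1 are already implied by $Ax\ge1$. We write $a_r$ for row $r$ of $A$.

**Proposition 4.2.** *If $\alpha x\ge2$ is a minimal valid inequality for $P_I(A)$, with $\alpha\in\{0,1,2\}^N$ and $|J_1|\le2$, then $\alpha=a_r+a_s$ for some rows $r,s$, possibly equal.*

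*Proof.* Suppose $J_1=\emptyset$. By validity there is a row $r\in M(J_0)$. By minimality, $J_0\cup\{j\}$ is a cover for each $j\in J_2$, so $a_{rj}=1$. Hence $\alpha=2a_r$.

Otherwise, by Lemma 2.1, $J_1$ consists of two partners $j,k$, and we can choose $r\in Z_j$ and $s\in Z_k$. These rows have supports $J_2\cup\{k\}$ and $J_2\cup\{j\}$, so their sum is $\alpha$. ∥

Such inequalities do occur: $2x_1+2x_3\ge2$ is minimal in Example 4.1.

**Corollary 4.3.** *Let $P_I(A)$ be full dimensional, and let $\alpha x\ge2$, with $\alpha\in\{0,1,2\}^N$, define a facet. Then either $\alpha$ is twice a row of $A$, or the inequality is obtained by lifting as in Theorem 4.1.*

*Proof.* The only hyperplane containing the facet is $\alpha x=2$. In particular, the facet lies in no hyperplane $x_j=0$. So every column lies in a tight cover, and the inequality is minimal. If $|J_1|\ge3$, apply Theorem 4.1. Otherwise $\alpha=a_r+a_s$, so the facet lies in the hyperplane $a_rx=1$, and $\alpha=2a_r$. ∥

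Finally, the proof of Theorem 4.1 also gives the criterion stated for facets in [2, Theorem 4.2]: one can take $S=M$ in Theorem 4.1 if and only if the graph of partners on $J_1$ is connected. If it is connected, list $J_1$ so that each column after the first has an earlier partner, and put $J_2$ last. Then (4.1) and (4.2) hold with no row deleted, and the rest of the proof applies. Conversely, suppose $S=M$ works. By Lemma 2.1, the three columns of $N_1$ induce a subgraph with no isolated vertex, which is therefore connected. Condition (c2) then joins each later column of $J_1$ to an earlier one.
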